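\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\e}{\mathrm{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Note on nowhere analytic value functions\\ in discrete time optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stopping problems for random walks with bounded increments in which the gain is convex, Lipschitz and analytic on the stopping set, smooth fit fails, and the boundary increases to infinity with vanishing increments. The $S_n/n$ problem with centered increments is of this kind. Christensen and Fischer showed that atoms of the increment law on both sides of zero give the value function $V(t,\cdot)$ dense kinks in the continuation set. We show that dense singularities occur without atoms. If the law has an analytic density between the two ends of its support, then $V(t,\cdot)$ is analytic at no point of the continuation set. For uniform and beta increments it is not even $C^\infty$ on any interval there. For every bounded, centered, non-degenerate law, the $S_n/n$ value function has infinitely many non-analytic points at all large integer times. Nowhere analyticity does not extend to all such laws: for each $t$ we construct a smooth compactly supported density for which $V(t,\cdot)$ is a polynomial on an interval of the continuation set.
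\end{abstract}

\section{Motivation}

Let $X_n=\xi_1+\dots+\xi_n$ be a random walk with increment law $\mu$, and let
\begin{equation}\label{eq:V}
 V(t,x)=\sup_\tau \e[g(t+\tau,x+X_\tau)],\qquad t>0,\ x\in\RR,
\end{equation}
where $\tau$ runs through the a.s.\ finite stopping times. We write $C_t=\{x: V(t,x)>g(t,x)\}$ for the continuation set at time $t$. The standard example is the $S_n/n$ problem of Chow and Robbins \cite{CR65}, where $g(t,x)=x/t$. For Brownian motion Shepp \cite{She69} solved it by a formula in the normal distribution function, and the value is analytic on $C_t$.

Christensen and Fischer \cite{CF20} found that random walks behave differently. If $\mu$ has a negative and a positive atom, the walk can land exactly on the stopping boundary, and the kink of $V$ there is inherited by the starting point. For a slowly growing boundary such starting points are dense in $C_t$, which they regard as strong evidence against a closed form. See also \cite{Fis}. Later work on the coin tossing game \cite{Elt25,Vec26} concerns the asymptotics of the boundary. We know of no result on dense singularities inside $C_t$ for laws without atoms.

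Without atoms there are no kinks, and one may expect that repeated averaging against a nice density makes $V$ at least piecewise analytic. Under the assumptions of Section \ref{sec:res} on the gain and the boundary, we prove the following for bounded increments.
\begin{itemize}
\item If $\mu$ has an analytic density between the ends of its support, then $V(t,\cdot)$ is nowhere analytic in $C_t$. If the mass of $\mu$ near both ends decays at most polynomially, then $V(t,\cdot)$ is $C^\infty$ on no subinterval of $C_t$ (Theorem \ref{th:nowhere}).
\item With no regularity assumption on $\mu$, the function $V(t+n,\cdot)$ has infinitely many non-analytic points for all large $n$ (Theorem \ref{th:all}).
\end{itemize}
In Section \ref{sec:ex} we apply this to the $S_n/n$ problem, where it excludes a formula of Shepp's type for every bounded, centered, non-degenerate law. We also show what cannot be improved. Theorem \ref{th:nowhere} fails if the density is only $C^\infty$ (Theorem \ref{th:cancel}), and it fails if either end of the support is moved to infinity.

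The idea of carrying the boundary kink back along a path comes from \cite{CF20}. There all kinks have the same sign by convexity, so one path is enough. The singularities produced by a density have no fixed sign and may be invisible to every derivative. Theorem \ref{th:cancel} shows that they can really cancel, and most of our work goes into excluding this.

\section{Results}\label{sec:res}

Throughout, analytic means real analytic. In this section $\mu$ has compact support with smallest point $x_1<0$ and largest point $x_2>0$. We fix $t>0$ and write $V_n=V(t+n,\cdot)$ and $g_n=g(t+n,\cdot)$ for $n\ge0$. We assume:
\begin{itemize}
\item[(A1)] The $g_n$ are convex and have a common Lipschitz constant $L$. The $V_n$ are finite and satisfy the Bellman equation $V_n(x)=\max\{g_n(x),\e V_{n+1}(x+\xi_1)\}$.
\item[(A2)] $C_{t+n}=(-\infty,b_n)$ with $b_n\in\RR$, the function $g_n$ is analytic on $(b_n,\infty)$, and $V_n$ is not differentiable at $b_n$.
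\item[(A3)] The sequence $b_n$ is non-decreasing and unbounded, and $b_{n+1}-b_n\to0$.
\end{itemize}
The conditions on smooth fit and on the boundary are those of \cite[Theorem 1 of the arXiv version]{CF20}. The conditions on the gain are stronger. By (A3) we have $b_n=o(n)$, and there is an $n_0$ with $b_{n+1}-b_n<x_2$ for $n\ge n_0$. Hence for all large $n$
\begin{equation}\label{eq:slow}
 b_n-(n-i)x_2<b_i,\qquad 0\le i<n.
\end{equation}

Each $V_n$ is convex and $L$-Lipschitz, being a supremum of such functions. Its second derivative $u_n$ is therefore a measure of mass at most $M=2L$, and $\kappa_n:=u_n(\{b_n\})>0$. If $\check\mu$ denotes the law of $-\xi_1$, the Bellman equation gives
\begin{equation}\label{eq:rec}
 u_n=u_{n+1}*\check\mu\qquad\text{on }(-\infty,b_n).
\end{equation}

We detect singularities with an elementary variant of the FBI transform (see \cite{Sjo82}). For integers $\lambda\ge1$ and $\im z\ge0$ let
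\[
 K_\lambda(z)=(1-iz)^{-\lambda}=\int_0^\infty e^{i\omega z}\gamma_\lambda(\omega)\,d\omega,
 \qquad \gamma_\lambda(\omega)=\frac{\omega^{\lambda-1}e^{-\omega}}{(\lambda-1)!}.
\]
Then
\begin{equation}\label{eq:peak}
 |K_\lambda(z)|\le(1+|z|^2)^{-\lambda/2}.
\end{equation}
A sequence indexed by $\lambda$ is called \emph{negligible} if it is $O(e^{-c\lambda})$ for some $c>0$.

Let $\mathcal M$ be the set of finite complex measures with compact support in $\{\im z\le0\}$, with total variation norm $\|\cdot\|$. For $\rho\in\mathcal M$ put $\hat\rho(\omega)=\int e^{-i\omega z}\rho(dz)$, so that $|\hat\rho|\le\|\rho\|$ on $[0,\infty)$, and
\begin{equation}\label{eq:Krho}
 K_\lambda\rho(y)=\int K_\lambda(y-z)\,\rho(dz)=\int_0^\infty e^{i\omega y}\hat\rho(\omega)\gamma_\lambda(\omega)\,d\omega,\qquad \im y\ge0.
\end{equation}
We say that $\rho$ is \emph{located at} $a\in\RR$ if for every $\delta>0$ there is a $\rho'\in\mathcal M$ with the same Fourier transform whose support meets $\RR$ only within $[a-\delta,a+\delta]$. Locations add under convolution, because a sum of points of the closed lower half plane is real only if all summands are real.

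\begin{lemma}\label{lem:test}
Let $\rho\in\mathcal M$ be located at $a$, and let $u$ be a finite measure on $\RR$.
\begin{itemize}
\item[(i)] For every $\delta>0$, the supremum of $|K_\lambda\rho(y)|$ over real $y$ with $|y-a|\ge\delta$ is negligible.
\item[(ii)] If $u$ has an analytic density near $a$, then $\int K_\lambda\rho\,du$ is negligible. If $u$ has a $C^\infty$ density near $a$, this integral is $O(\lambda^{-r})$ for every $r$.
\item[(iii)] If $\int K_\lambda(y-a)\,u(dy)$ is negligible, then $u$ has an analytic density near $a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:Krho} we may replace $\rho$ by a $\rho'$ whose support has positive distance from the set of these $y$. Now apply \eqref{eq:peak}.

(ii) Suppose the density is holomorphic near $[a-2\delta,a+2\delta]$. By Cauchy's theorem we replace this segment by a nearby arc with the same end points that otherwise lies in the open upper half plane. The new contour has positive distance from the support of a suitable $\rho'$, and \eqref{eq:peak} applies. In the $C^\infty$ case take a cut-off $\chi$ that equals $1$ near $a$, such that $\chi u$ has a $C_c^\infty$ density. The part $(1-\chi)u$ is covered by (i). By \eqref{eq:Krho}, the part $\chi u$ contributes at most $c_r\int\omega^{-r}\gamma_\lambda(\omega)\,d\omega=O(\lambda^{-r})$.

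(iii) The function $G(z)=\int(y-z)^{-1}u(dy)$ is holomorphic for $\im z<0$. Its Taylor coefficient of order $\lambda-1$ at $a-i$ has the same modulus as the given integral. So the radius of convergence exceeds $1$, and $G$ extends holomorphically across $a$. By Stieltjes inversion, $u$ has the density $-\pi^{-1}\im G$ near $a$.
\end{proof}

We use the following two conditions on the increments. The first allows atoms at $x_1$ and $x_2$, and it allows any behavior of the density at these points.
\begin{itemize}
\item[(B1)] The restriction of $\mu$ to $(x_1,x_2)$ has an analytic density $f$.
\item[(B2)] There is a $p>0$ with $\mu([x_1,x_1+h])\ge h^p$ and $\mu([x_2-h,x_2])\ge h^p$ for all small $h>0$.
\end{itemize}
Under (B1), high frequencies see $\mu$ as a two-point law with frequency dependent weights.

\begin{lemma}\label{lem:split}
Assume (B1). Then $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2\in\mathcal M$ such that the following hold.
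\begin{itemize}
\item[(i)] $\mu_l$ is located at $x_l$ for $l=1,2$, and $q:=\max_l\|\mu_l\|<1$. We have $\re z\le x_1/2$ on $\supp\mu_1$. If $x_l$ is not an atom of $\mu$, then $\hat\mu_l(\omega)\to0$ as $\omega\to\infty$.
\item[(ii)] For any integers $j,k\ge0$, the sequence
\[
 A_\lambda=\int_0^\infty|\hat\mu_1|^{2j}|\hat\mu_2|^{2k}\gamma_\lambda\,d\omega
\]
is not negligible. Under (B2) there is an $r$ with $A_\lambda\ge\lambda^{-r}$ for infinitely many $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x_*=x_1/2$. For small $\varepsilon\in(0,|x_*|)$ let $\sigma$ be the measure $f(z)\,dz$ on the segment from $x_*$ to $x_*-i\varepsilon$, and put
\[
 \mu_1=\mu|_{[x_1,x_*]}+\sigma,\qquad \mu_2=\mu|_{(x_*,x_2]}-\sigma .
\]
Both restrictions have mass less than $1$, so $q<1$ for small $\varepsilon$. For small $\delta>0$, Cauchy's theorem lets us push the path $x_1+\delta\to x_*\to x_*-i\varepsilon$ into the open lower half plane, except for its starting point. Thus $\mu_1$ is located at $x_1$, and likewise $\mu_2$ at $x_2$. The last claim follows from the Riemann--Lebesgue lemma and $\hat\sigma(\omega)\to0$.

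(ii) Consider the entire functions
\[
 F_1(\zeta)=\int e^{-i\zeta(z-x_1)}\mu_1(dz),\qquad
 F_2(\zeta)=\int e^{-i\zeta(x_2-\bar z)}\,\overline{\mu_2}(dz).
\]
On $[0,\infty)$ we have $|F_l|=|\hat\mu_l|$. The numbers $z-x_1$ and $x_2-\bar z$ in these integrals lie in the closed sector $-\pi/4\le\arg\le0$. Hence $|F_l|\le1$ on $S=\{-3\pi/4<\arg\zeta<0\}$. For $s>0$ and $0<h<|x_*|$, positivity of $\mu$ gives
\[
 |F_1(-is)|\ge e^{-sh}\mu([x_1,x_1+h])-e^{-s|x_*|},
\]
and the same holds for $F_2$ with $[x_2-h,x_2]$. So $\log|F_l(-is)|=o(s)$ as $s\to\infty$. Under (B2), the choice $h=1/s$ gives $\log|F_l(-is)|=O(\log s)$.

By scaling, the harmonic measure of $S$ seen from $-is$ has density at least $c/s$ on $[s,2s]$, with an absolute constant $c>0$. Since $\log|F_l|$ is subharmonic and non-positive on $S$,
\[
 \log|F_l(-is)|\le\frac cs\int_s^{2s}\log|\hat\mu_l(\omega)|\,d\omega .
\]
Put $\Phi=|\hat\mu_1|^{2j}|\hat\mu_2|^{2k}$. Jensen's inequality now gives $s^{-1}\int_s^{2s}\Phi\ge e^{-o(s)}$, and under (B2) it gives $s^{-1}\int_s^{2s}\Phi\ge s^{-O(1)}$. Finally,
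\[
 \sum_{\lambda}(1+\delta)^{\lambda-1}A_\lambda=\int_0^\infty e^{\delta\omega}\Phi\,d\omega,\qquad
 \sum_{\lambda}(\lambda-1)\cdots(\lambda-m)A_\lambda=\int_0^\infty\omega^m\Phi\,d\omega .
\]
The first integral is infinite for every $\delta>0$. Under (B2) the second is infinite for some $m$, and we can take $r=m+2$.
\end{proof}

\begin{theorem}\label{th:nowhere}
Assume (A1)--(A3) and (B1).
\begin{itemize}
\item[(a)] $V(t,\cdot)$ is analytic at no point of $C_t$.
\item[(b)] If (B2) also holds, $V(t,\cdot)$ is of class $C^\infty$ on no open subinterval of $C_t$.
\end{itemize}
\end{theorem}

\begin{proof}
A finite word $w$ in the letters $1,2$ encodes a path with steps $x_1,x_2$. Let $|w|$ be its length, and let $j(w)$ and $k(w)$ count its ones and twos. For a starting point $x\in C_t$ put $y_w=x+j(w)x_1+k(w)x_2$. We call $w$ a \emph{hit} from $x$ if $y_w=b_{|w|}$ and $y_v<b_{|v|}$ for all proper initial segments $v$ of $w$. The proof has four steps. We find a dense set of starting points with a hit, choose test functions adapted to that hit, move them forward in time, and show that the hit dominates the result.

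\medskip
1. \emph{For a dense set of $x\in C_t$ there is a hit, with $j$ ones and $k$ twos say, such that every hit $w$ from $x$ satisfies}
\begin{equation}\label{eq:order}
 (j(w),k(w))=(j,k)\qquad\text{or}\qquad j(w)>j\ \text{ and }\ k(w)>k.
\end{equation}
Let $\ell=x_2-x_1$. The sequence $b_n-nx_2$ visits every open arc of $\RR/\ell\ZZ$ infinitely often. If $dx_2\in\ell\ZZ$ for an integer $d\ge1$, this follows from (A3) along the multiples of $d$. Otherwise finitely many consecutive multiples of $x_2$ are as dense as we like modulo $\ell$, while the change of $b_n$ over a fixed number of steps tends to $0$.

So for every bounded open interval $I\subset C_t$ there are arbitrarily large $n$ and integers $j$ with $x=b_n-nx_2+j\ell\in I$. Here $j/n\to x_2/\ell\in(0,1)$. For large $n$, the word consisting of $j$ ones followed by $n-j$ twos is a hit from $x$. Indeed, the path ends at $b_n$, its descent stays below $b_0$, and its ascent is controlled by \eqref{eq:slow}.

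The points with a hit are thus dense. We discard the finitely many that have a hit shorter than $n_0$. For any remaining $x$ take a shortest hit, with $j$ ones, $k$ twos and length $n=j+k\ge n_0$. Let another hit have $j+j'$ ones and $k+k'$ twos, so that $j'+k'\ge0$. If $j'+k'=0$, then $j'x_1+k'x_2=0$, and so $j'=k'=0$. Otherwise
\[
 0\le j'x_1+k'x_2=b_{n+j'+k'}-b_n<(j'+k')x_2 .
\]
The strict inequality gives $j'>0$, and then the first one gives $k'>0$. This proves \eqref{eq:order}.

Fix such $x,j,k,n$. It suffices to show that $u_0$ has no analytic density near $x$, and under (B2) no $C^\infty$ density. If both $x_1$ and $x_2$ are atoms, then \eqref{eq:rec} gives $u_0(\{x\})\ge\mu(\{x_1\})^j\mu(\{x_2\})^k\kappa_n>0$, as in \cite{CF20}. From now on we may therefore assume that $\hat\mu_1\hat\mu_2\to0$ at $+\infty$.

\medskip
2. \emph{The test functions.} Let $\nu=\mu_1^{*j}*\mu_2^{*k}$, which is located at $b_n-x$. Let $\rho$ be the image of the conjugate measure $\bar\nu$ under $z\mapsto b_n-\bar z$. Then $\rho\in\mathcal M$ is located at $x$, $\|\rho\|\le1$, and
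\[
 \hat\rho(\omega)=e^{-i\omega b_n}\,\overline{\hat\nu(\omega)} .
\]
For a word $w=(w_1,\dots,w_m)$ define
\[
 \rho_w=\rho*\mu_{w_1}*\dots*\mu_{w_m},\qquad \psi_w=K_\lambda\rho_w,\qquad I_w=\int\psi_w\,du_m .
\]
The measure $\rho_w$ is located at $y_w$, and $\|\rho_w\|\le q^{|w|}$. In particular $|I_w|\le Mq^{|w|}$.

Let $A_\lambda=\int_0^\infty|\hat\nu|^2\gamma_\lambda\,d\omega\le1$. By Lemma \ref{lem:split} there is an infinite set $\Lambda$ along which $\log A_\lambda=o(\lambda)$. Under (B2) we choose it so that $A_\lambda\ge\lambda^{-r}$ on $\Lambda$. Along $\Lambda$ every negligible sequence is $o(A_\lambda)$. We shall prove for the empty word that
\begin{equation}\label{eq:goal}
 I_\emptyset/A_\lambda\to N\kappa_n\qquad(\lambda\to\infty,\ \lambda\in\Lambda)
\end{equation}
with an integer $N\ge1$. By Lemma \ref{lem:test}(ii), this gives both (a) and (b).

\medskip
3. \emph{Moving forward in time.} Call a word \emph{inner} if each of its initial segments $v$, including the word itself, satisfies
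\[
 y_v<b_{|v|}\qquad\text{and}\qquad\big(j(v)\le j\ \text{ or }\ k(v)\le k\big).
\]
The empty word is inner. A \emph{leaf} is a word that is not inner and arises from an inner word by appending one letter. Since $b_m=o(m)$, only finitely many inner words have $j(w)\le j$. All others have $k(w)\le k$. So the number of inner words and leaves of length $m$ is $O(m^k)$, and $\sum q^{|w|}<\infty$ when we sum over all of them.

Let $w$ be inner, of length $m$. Since $\psi_w*\mu=\psi_{w1}+\psi_{w2}$, equation \eqref{eq:rec} gives
\[
 e_w:=I_w-I_{w1}-I_{w2}=\int_{[b_m,\infty)}\psi_w\,d(u_m-u_{m+1}*\check\mu).
\]
As $y_w<b_m$, each $e_w$ is negligible by Lemma \ref{lem:test}(i). All sufficiently long inner words contain at most $k$ twos, and each letter $1$ moves the support of $\rho_w$ to the left by at least $|x_1|/2$. So for all but finitely many inner words $\supp\rho_w\subset\{\re z\le b_0-1\}$, and then $|e_w|\le2Mq^{|w|}2^{-\lambda/2}$ by \eqref{eq:peak}. Hence $\sum|e_w|$ is negligible. The sum of $|I_w|$ over the inner words of length $m$ tends to $0$ as $m\to\infty$, so telescoping yields
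\begin{equation}\label{eq:leaves}
 I_\emptyset=\sum_{w\text{ leaf}}I_w+\text{a negligible term}.
\end{equation}

\medskip
4. \emph{The leaves.} First consider leaves with $j(w)>j$ and $k(w)>k$. For these, $|\hat\rho_w|\le q^{|w|-n-2}|\hat\nu|^2|\hat\mu_1\hat\mu_2|$ on $[0,\infty)$. By \eqref{eq:Krho}, their total contribution is bounded by a constant times
\[
 \int_0^\infty|\hat\nu|^2|\hat\mu_1\hat\mu_2|\gamma_\lambda\,d\omega
 \le A_\lambda\sup_{\omega\ge R}|\hat\mu_1\hat\mu_2(\omega)|+\frac{R^\lambda}{\lambda!}
\]
for every $R>0$. It is therefore $o(A_\lambda)$ along $\Lambda$.

Every other leaf has $y_w\ge b_{|w|}$. There are only finitely many of them: if $k(w)\le k$, then $y_w\ge b_0$ bounds $j(w)$, and if $j(w)\le j$, then $w$ extends one of finitely many inner words. When $y_w>b_{|w|}$, the term $I_w$ is negligible by (A2) and Lemma \ref{lem:test}(ii).

The remaining leaves are hits. By \eqref{eq:order} they have exactly $j$ ones and $k$ twos. Conversely, every such hit is a leaf, so their number $N$ is positive. For each of them
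\[
 \psi_w(y)=\int_0^\infty e^{i\omega(y-b_n)}|\hat\nu(\omega)|^2\gamma_\lambda(\omega)\,d\omega .
\]
Thus $|\psi_w|\le A_\lambda=\psi_w(b_n)$ on $\RR$. For $y\ne b_n$, Lemma \ref{lem:test}(i) gives $\psi_w(y)/A_\lambda\to0$ along $\Lambda$. By dominated convergence, $I_w/A_\lambda\to u_n(\{b_n\})=\kappa_n$. Together with \eqref{eq:leaves} this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:smooth}
By \eqref{eq:rec}, $V(t,\cdot)$ is $C^1$ on $C_t$ if $\mu$ has no atoms, and it is $C^\infty$ on $C_t$ if $\mu$ has a density in $C_c^\infty(\RR)$. So the kinks of \cite{CF20} require atoms, and (B2) cannot be dropped from part (b).
\end{remark}

For general $\mu$ we follow only the leftmost singularity. The next lemma is an analytic counterpart of Titchmarsh's convolution theorem. Results of this type belong to the classical theory of convolution equations (compare \cite{Hor63,Kaw70}), and we claim no novelty for it. We prove the form that we need.

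\begin{lemma}\label{lem:left}
Let $\theta$ be a compactly supported probability measure on $\RR$, and let $a=\min\supp\theta$. Let $u$ be a finite measure with an analytic density on $(-\infty,s)$. If $v=u*\theta$ has an analytic density near $s+a$, then $u$ has one near $s$.
\end{lemma}

\begin{proof}
We may take $s=a=0$ and $\supp\theta\subset[0,\ell]$. We write $u,v$ also for the analytic densities. The density $v$ is analytic on $(-\infty,0)$ because $u$ is, and hence it is analytic near $(-\infty,\varepsilon]$ for some $\varepsilon\in(0,1]$. Choose $\delta\in(0,1]$ such that $u$ extends holomorphically to a neighborhood of $[-1-\ell,-1]+i[-\delta,0]$, and $v$ to a neighborhood of $[-1,\varepsilon]+i[-\delta,0]$.

Let $u^\sharp$ be the sum of $u|_{[-1,\infty)}$ and the measure $u(z)\,dz$ on the segment from $-1-i\delta$ to $-1$. Define $v^\sharp$ in the same way. For $\zeta=\omega-i\eta$ with $\omega,\eta\ge0$ put $U(\zeta)=\int e^{-i\zeta z}u^\sharp(dz)$. Since $|e^{-i\zeta z}|=e^{\omega\im z-\eta\re z}$, the function $U$ is continuous on this quadrant, holomorphic inside it, and $O(e^\eta)$.

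Write $\hat\theta(\zeta)U(\zeta)$ as the $\theta(dy)$-average of the transforms of $u^\sharp$ shifted by $y$. Replace the shifted initial segment by the path $-1+y-i\delta\to-1-i\delta\to-1\to-1+y$. This gives
\[
 \hat\theta(\zeta)U(\zeta)=\int e^{-i\zeta z}v^\sharp(dz)+O(e^{-\delta\omega+\eta}).
\]
In the last integral replace $-1-i\delta\to-1\to\varepsilon$ by $-1-i\delta\to\varepsilon-i\delta\to\varepsilon$. We obtain
\begin{equation}\label{eq:product}
 \hat\theta(\zeta)U(\zeta)=O(e^{-\delta\omega+\eta}+e^{-\varepsilon\eta})=O(e^{-\varepsilon\eta})
 \qquad\text{for }0\le\eta\le\delta\omega/2 .
\end{equation}

Choose $\beta>0$ so small that $\tan\beta<\delta/2$ and $c:=\cos\beta+\frac\varepsilon2\sin\beta>1$. Let $B$ be a closed disc around $e^{-i\beta}$ in the interior of the sector in \eqref{eq:product}. For large $T$ it lies in the disc with center $-iT$ and radius $T$. The function $\log|\hat\theta|$ is subharmonic, and it is non-positive on the lower half plane. Also $\log\hat\theta(-iRT)=o(R)$ as $R\to\infty$, because $0\in\supp\theta$. The sub-mean value inequality on the large disc shows that the mean of $\log|\hat\theta(R\zeta)|$ over $\zeta\in B$ is $o(R)$. The same inequality for $\log|U(R\zeta)|$ on $B$, together with \eqref{eq:product}, gives
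\[
 \log|U(Re^{-i\beta})|\le-\varepsilon R\sin\beta+o(R).
\]
We now rotate the half line of integration to $\arg\zeta=-\beta$, which the bound $U=O(e^\eta)$ permits:
\[
 \int K_\lambda(-z)\,u^\sharp(dz)=\int_0^\infty U(\omega)\gamma_\lambda(\omega)\,d\omega
 =O\Big(\int_0^\infty\frac{R^{\lambda-1}e^{-cR}}{(\lambda-1)!}\,dR\Big)=O(c^{-\lambda}).
\]
The measure $u-u^\sharp$ is carried by $\{|z|\ge1,\ \im z\le0\}$, so $\int K_\lambda(-y)\,u(dy)$ is negligible by \eqref{eq:peak}. Take complex conjugates and apply Lemma \ref{lem:test}(iii).
\end{proof}

\begin{theorem}\label{th:all}
Assume (A1)--(A3), with $\mu$ any compactly supported law such that $x_1<0<x_2$. For all but finitely many $n$, the set of points at which $V(t+n,\cdot)$ is not analytic is unbounded below.
\end{theorem}

\begin{proof}
Call $n$ exceptional if $V_n$ is analytic on some half line $(-\infty,s)$, and let $s_n$ be the largest such $s$. Then $V_n$ is not analytic at $s_n$, and $s_n\le b_n$ by (A2). Suppose that infinitely many indices are exceptional. Fix one of them, $m$, and let $n>m$ be another one that is large enough for \eqref{eq:slow}. Put $y=s_n-(n-m)x_2$. By \eqref{eq:slow} we have $y+(i-m)x_2<b_i$ for $m\le i<n$. So iterating \eqref{eq:rec} gives
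\[
 u_m=u_n*\check\mu^{*(n-m)}\qquad\text{near }y .
\]
By Lemma \ref{lem:left}, $V_m$ is not analytic at $y$. Hence $s_m\le b_n-(n-m)x_2$. The right side tends to $-\infty$ as $n\to\infty$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $g(t,x)=x/t$, and the increments are centered with finite positive variance. We use Dvoretzky's theorem \cite{Dvo67} that at integer times $n$ the stopping threshold is finite and of exact order $\sqrt n$. Much of the next lemma is standard (see \cite{Dvo67,CF20,Elt25}), but we need it for real $t$ and with an explicit bound on the increments of the boundary.

\begin{lemma}\label{lem:CR}
We have $C_t=(-\infty,b(t))$, and (A1)--(A3) hold for every $t>0$. Moreover,
\begin{equation}\label{eq:CR}
 \kappa_0\ge\frac1{t(t+1)},\qquad 0\le b(t+1)-b(t)\le\frac{2t+1}{(t+1)^2}\,b(t+1).
\end{equation}
\end{lemma}

\begin{proof}
The function $V(t,\cdot)$ is convex and $1/t$-Lipschitz, so $V(t,x)-x/t$ is non-increasing in $x$. Since the walk oscillates, $V>0$. Hence $C_t=(-\infty,b(t))$ with $0<b(t)\le\infty$. A negative payoff can always be improved by waiting, so we may restrict \eqref{eq:V} to rules with $x+X_\tau\ge0$. This shows that $tV(t,x)$, and therefore $b(t)$, is non-decreasing in $t$. By Dvoretzky's theorem $b$ is finite and grows like $\sqrt t$.

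By the law of the iterated logarithm the walk crosses $b$ almost surely. Since $\e\sup_n|X_n|/n<\infty$, the first crossing is optimal and the Bellman equation holds \cite[Section 1.2]{PS06}. To the left of $b(t)$, the function $V(t,\cdot)$ equals $\e V(t+1,\cdot+\xi_1)$ and has slope at most $1/(t+1)$. To the right its slope is $1/t$. This gives the bound on $\kappa_0$.

Let $s=t+1$ and $\tau=\inf\{n\ge1:b(s)+X_n\ge b(s+n)\}$, so that $X_\tau\ge0$. By continuity, stopping and continuing are equally good at $(s,b(s))$, so there $\tau$ earns exactly $b(s)/s$. From $(t,b(t))$ it earns at most $b(t)/t$. Therefore
\[
 b(s)\,\e\frac{\tau}{s(s+\tau)}=\e\frac{X_\tau}{s+\tau}\le\e\frac{X_\tau}{t+\tau}
 \le b(t)\,\e\frac{\tau}{t(t+\tau)}\le b(t)\,\frac{s^2}{t^2}\,\e\frac{\tau}{s(s+\tau)} .
\]
Thus $b(t)\ge(t/s)^2b(s)$. This is the last inequality in \eqref{eq:CR}, and it completes (A3).
\end{proof}

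\begin{example}[Uniform and beta increments]
Conditions (B1) and (B2) hold for the uniform law on $[-1,1]$, for every centered beta law, and for every centered normal law truncated to an interval $[-a,a]$. In each case, and for every $t>0$, the function $V(t,\cdot)$ is $C^1$ on $C_t$ and $C^\infty$ on no subinterval. For the uniform law,
\[
 V_n'(x)=\tfrac12\big(V_{n+1}(x+1)-V_{n+1}(x-1)\big),\qquad x<b_n .
\]
By induction on $r$, every $V_n$ is then $C^r$ outside a finite set. So $C^\infty$ cannot be replaced by any $C^r$ in Theorem \ref{th:nowhere}(b).
\end{example}

\begin{example}[Smooth but nowhere analytic]
Let the density of $\mu$ be proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. By Remark \ref{rem:smooth} and Theorem \ref{th:nowhere}(a), for every $t>0$ the function $V(t,\cdot)$ is $C^\infty$ on all of $C_t$ and analytic at no point of it.
\end{example}

To say what Theorem \ref{th:all} means for explicit solutions, we say that a function has a \emph{closed form} if it is definable in the Pfaffian closure of the real field. This class contains the algebraic functions, $\exp$, $\log$ and the normal distribution function. It is stable under arithmetic, composition, implicit definition and finite case distinctions, so it contains Shepp's Brownian value function. It admits analytic cell decomposition \cite{LS00}, so each of its functions of one variable is analytic outside a finite set. Theorem \ref{th:all} with $t=1$ gives:

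\begin{corollary}
Consider the $S_n/n$ problem with any bounded, centered, non-degenerate increment law. For all large integers $n$, the function $V(n,\cdot)$ has infinitely many non-analytic points in $C_n$. In particular, $V$ has no closed form in the above sense.
\end{corollary}

One might now expect Theorem \ref{th:nowhere}(a) to hold for all bounded laws. It does not.

\begin{theorem}\label{th:cancel}
For every $t>0$ there is a centered probability density $f\in C^\infty(\RR)$, positive exactly on $(-1,1)$, such that the value function $V(t,\cdot)$ of the $S_n/n$ problem is a polynomial of degree at most two on an open subinterval of $C_t$. It can be chosen arbitrarily close in $L^1$ to the uniform density on $[-1,1]$.
\end{theorem}

\begin{proof}
We arrange that the contribution of the first step cancels the variation caused by all later steps. Since the latter depends on $f$, this is a fixed point problem.

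1. \emph{The map.} Let $f_0$ be an even $C^\infty$ probability density, positive exactly on $(-1,1)$ and constant on $J=[-0.98,0.98]$. Fix $0<\eta<f_0(0)$. Let $\mathcal F$ be the set of all $f_0+h\in L^1(\RR)$ such that $h$ vanishes outside $J$, $\int h\,dz=\int zh\,dz=0$, and the total variation satisfies $\TV(h)\le\eta$. The set $\mathcal F$ is convex, and it is compact in $L^1$ by Helly's theorem. Since $|h|\le\eta$, its elements are centered probability densities, with uniformly bounded supremum and variation. By the choice of $f_0$ and $\eta$ we can make them all as close to the uniform density as we wish.

For $f\in\mathcal F$ let $V_n,b_n,u_n,\kappa_n$ refer to the walk with density $f$, and put $H(x)=\e V_2(x+\xi_1)$. Then $H''(x)=\int f(y-x)\,u_2(dy)$ and
\[
 u_1=\kappa_1\delta_{b_1}+p(y)\,dy,\qquad p=H''\,\mathbf 1_{(-\infty,b_1)} .
\]
The function $p$ has bounded variation, and $0\le p\le M\|f\|_\infty$ with $M=2/t$. By \eqref{eq:rec}, the density of $u_0$ on $C_t$ is
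\begin{equation}\label{eq:dens}
 \kappa_1\,(f+R_f)(b_1-x),\qquad\text{where}\quad R_f(z)=\frac1{\kappa_1}\int f(y-b_1+z)\,p(y)\,dy .
\end{equation}
The function $R_f$ is Lipschitz with constant $\kappa_1^{-1}\|p\|_\infty\TV(f)$. By \eqref{eq:CR} at time $t+1$, this constant is bounded uniformly on $\mathcal F$.

Let $z_0=0.95$. Fix $\chi\in C_c^\infty((-1,1))$ equal to $1$ near $0$, and $\varphi_0,\varphi_1\in C_c^\infty((-\frac12,\frac12))$ with $\int z^l\varphi_m\,dz=\delta_{lm}$ for $l,m\in\{0,1\}$. For $0<\varepsilon<0.03$ define
\[
 h_f(z)=\chi\Big(\frac{z-z_0}\varepsilon\Big)\big(R_f(z_0)-R_f(z)\big),\qquad
 Tf=f_0+h_f-\varphi_0\int h_f\,dz-\varphi_1\int zh_f\,dz .
\]
Both $\|h_f\|_\infty$ and $\TV(h_f)$ are $O(\varepsilon)$, uniformly on $\mathcal F$. We fix $\varepsilon$ so small that $T$ maps $\mathcal F$ into itself.

2. \emph{Continuity.} Let $f^{(m)}\to f$ in $\mathcal F$. Restricting \eqref{eq:V} to $\tau\le N$ changes $V_2(x)$ by at most
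\[
 2\,\e\sup_{n\ge N}\frac{|x+X_n|}{n}\le\frac{2|x|}N+\frac4{\sqrt N},
\]
by Doob's inequality for the reversed martingale $X_n/n$. For fixed $N$ the payoffs are bounded, and the laws of $(\xi_1,\dots,\xi_N)$ converge in total variation. Hence the functions $V_2$ converge pointwise, and then locally uniformly because they have a common Lipschitz constant. The same follows for $H$. As these functions and their limit are convex and $C^1$, the derivatives $H'$ also converge locally uniformly.

The point $b_1$ is the zero of $H(x)-x/(t+1)$, whose slope is at most $-1/((t+1)(t+2))$. So $b_1$ converges, and so does $\kappa_1=1/(t+1)-H'(b_1)$. The functions $p$ are uniformly bounded and their integrals over bounded intervals converge, so they converge weak-$*$ in $L^\infty$. The other factor in the integral in \eqref{eq:dens} converges in $L^1$. Thus $R_{f^{(m)}}\to R_f$ pointwise, and $Tf^{(m)}\to Tf$ in $L^1$ by dominated convergence.

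3. \emph{The fixed point.} By Schauder's theorem there is an $f\in\mathcal F$ with $f=Tf$. It is continuous and positive exactly on $(-1,1)$. Since $p$ has bounded variation, $f\in C^r$ implies $R_f\in C^{r+1}$ and hence $f\in C^{r+1}$. So $f\in C^\infty$.

Near $z_0$ the function $f+R_f$ is constant. By \eqref{eq:dens} it remains to check that $b_1-z_0\in C_t$. Christensen and Fischer \cite{CF22} proved that $b(s)\le\alpha\sqrt s$ for all $s>0$, with Shepp's constant $\alpha<0.84$, whenever $\e e^{a\xi_1}\le e^{a^2/2}$ for all real $a$. By Hoeffding's lemma this covers all centered laws on $[-1,1]$. So \eqref{eq:CR} gives
\[
 b_1-b_0\le0.84\,\frac{2t+1}{(t+1)^{3/2}}<0.92<z_0 ,
\]
because the fraction is largest at $t=\frac12$, where it is less than $1.09$.
\end{proof}

Finally, both ends of the support are needed in Theorem \ref{th:nowhere}, even when the density is analytic in the interior of its support.

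\begin{example}[Increments bounded on one side]
Let $Y$ be standard exponential. If $\xi_1$ has the law of $Y-1$, differentiating the Bellman equation gives
\[
 V_n'(x)=V_n(x)-V_{n+1}(x-1),\qquad x<b_n .
\]
Here $x-1<b_{n+1}$ and $|V_n'|\le1/t$. By induction on $r\ge1$ we get $|V_n^{(r)}|\le2^{r-1}/t$ on $(-\infty,b_n)$ for all $n$. So $V(t,\cdot)$ is analytic on all of $C_t$, for every $t$. Both Theorem \ref{th:nowhere} and Theorem \ref{th:all} therefore fail without an upper bound on the increments.

If $\xi_1$ has the law of $1-Y$, then $V_n'(x)=V_{n+1}(x+1)-V_n(x)$ for $x<b_n$. Let $I$ be an open interval containing none of the points $b_n-n$. Each $I+n$ lies either below $b_n$, or above $b_n$ where $V_n$ is linear. The same induction gives $|V_n^{(r)}|\le2^{r-1}/t$ on $I+n$. So $V(t,\cdot)$ is analytic outside the discrete set $\{b_n-n:n\ge0\}$.
\end{example}

\section{Conclusion}

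Under (A1)--(A3), the two ends of the support of an analytic density play the role that two atoms play in \cite{CF20}. They carry the failure of smooth fit to a dense subset of the continuation set, even when every path involved has probability zero and the density vanishes to infinite order at both ends. For general bounded laws infinitely many singularities remain at all large times $t+n$, but at a given time they need not be dense.

We do not know whether the finitely many exceptional times in Theorem \ref{th:all} can occur, or whether Theorem \ref{th:nowhere} extends to all piecewise analytic densities. Our results concern the variable $x$ only. We have not settled whether the boundary $b$ is nowhere analytic for uniform increments.

\end{document}
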